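# The optimal spatial weight and a sharp low degree threshold for additive model building

Claude

*Autonomous unpublished manuscript*

**Summary.** Components of a spatial additive model can be selected by a group lasso whose loss carries a weight matrix. We ask which matrix should be used and whether another feasible method could do better. There are $J$ independent Gaussian covariate fields with a well-conditioned spatial correlation, of which $q$ are active, and $1\ll\log(J/q)\ll q$. The errors are Gaussian with arbitrary covariance, and the aim is to make $o(q)$ selection errors. We weight by the inverse covariance of the *response*, rather than of the errors. The method then selects Lipschitz components once each accounts for $(2+\eta)\log(J/q)$ degrees of freedom of the response, for any fixed $\eta>0$. For equal linear components the constant 2 is sharp, whatever the two spatial covariances. Below it, the lasso fails with every non-random weight and every penalty. Moreover, no sum of functions of the response and of at most $q/\log(J/q)-1$ covariates estimates the active set better than the empty model does, to first order. Exhaustive search has a different threshold, given by a log-determinant.

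*Keywords*: Additive models; Computational barrier; Group lasso; Low degree method; Spatial weight; Variable selection

## 1. Introduction

Environmental and health studies often relate a spatial response to a long list of mapped covariates. Additive models allow each effect to be non-linear, and a sparsity penalty decides which effects to keep. Spatial correlation presents the analyst with one more decision, namely how to weight the residuals.

For independent data, penalized additive regression was developed by Ravikumar *et al.* (2009), Meier *et al.* (2009) and Huang *et al.* (2010). Wang and Zhu (2009) and Chu *et al.* (2011) studied selection in spatial linear models. Yang (2001) obtained non-parametric minimax rates under dependent errors, and Bolin and Wallin (2024) and Datta and Stein (2025) examined when a spatial slope can be estimated.

Nandy *et al.* (2017) introduced the spatially weighted group lasso and proved selection consistency for a fixed number of active components. Their theory admits many weight matrices and bounds the penalty from below, but leaves the optimal choices open. The inverse error covariance is the obvious candidate for the weight. It often performed poorly in their small sample experiments.

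We determine the optimal weight when the number $q$ of active components grows. In this regime a component competes with all the other components as well as with the errors. The weight should therefore invert their combined covariance, which is that of the response. For covariates without spatial correlation, this means adding a nugget equal to the signal variance. Related adjustments occur in approximate message passing (Rangan, 2011), in optimal high dimensional $M$-estimation (Bean *et al.*, 2013) and in mixed model association tests (Kang *et al.*, 2010).

The harder question is whether the resulting boundary belongs to the lasso or to the problem. It arises already for linear regression with independent data and small noise. There, efficient methods recover most of the support from about $2q\log(J/q)$ observations, whereas exhaustive search needs far fewer (Reeves *et al.*, 2019; Gamarnik and Zadik, 2022). Bandeira *et al.* (2022) proved sharp low degree lower bounds for *detecting* the signal when $q=J^{\theta}$; see also Arpino and Venkataramanan (2023). Detection is easier than selection, however. The constant of Bandeira *et al.* approaches 2 only as $\theta\to0$, and it is 0 for $\theta\ge 1/2$.

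Our main result, theorem 3, is a lower bound for selection itself, with the constant 2. It holds for all $\theta\in(0,1)$, more generally for $1\ll\log(J/q)\ll q$, and for every error covariance. It allows arbitrary dependence on the response and degree up to about $q/\log(J/q)$. To our knowledge it is new even for independent data. The proof follows the dual certificate approach of Schramm and Wein (2022) and Sohn and Wein (2025). Two further steps give the sharp constant and the large degree. We group the covariates at random by their marginal scores, in a way that keeps their conditional laws Gaussian. We then construct a certificate from the inactive covariates by dividing two generating functions.

Section 2 describes the method, and Section 3 states the results. Section 4 evaluates the thresholds for an exponential covariance, and Section 5 discusses limitations. All proofs are in Appendix A.

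## 2. Method for selecting components with a spatial weight

At $n$ sites we observe covariate vectors $X_1,\dots,X_J\in\mathbb R^n$ and the response

$$Y=\sum_{j\in S}f_j(X_j)+\epsilon,\qquad |S|=q, \tag{1}$$

where functions act entrywise. Here $X_j\sim N(0,R)$ for a correlation matrix $R$, and $\epsilon\sim N(0,\Sigma)$. Monotone transformations of the covariates can be absorbed in the $f_j$, and a Gaussian random intercept or trend in $\Sigma$.

We write $|\cdot|$ for Euclidean norm or cardinality, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Centring of functions and the norm $\|f\|_2$ refer to the standard normal law. Throughout,

$$L=\log(J/q).$$

For a centred function $f$, let $C(f)=\operatorname{cov}\{f(X_1)\}$. For a positive definite weight $W$, put

$$\|f\|_W^2=E\{f(X_1)'Wf(X_1)\}=\operatorname{tr}\{WC(f)\}.$$

Let $V$ be a fixed finite dimensional space of centred $C^2$ functions with bounded first and second derivatives, such as centred natural cubic splines. The weighted group lasso minimizes

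$$\frac12\Big\{Y-\sum_{j}g_j(X_j)\Big\}'W\Big\{Y-\sum_{j}g_j(X_j)\Big\}+\lambda\sum_j\|g_j\|_W \tag{2}$$

over $g_1,\dots,g_J\in V$, and selects $\hat S=\{j:\hat g_j\ne0\}$. This is the criterion of Nandy *et al.* (2017), with the groups standardized as in Simon and Tibshirani (2012). We say that a selector *succeeds* if $|\hat S\triangle S|=o_p(q)$.

The weight that we propose is

$$W_*=\Sigma_Y^{-1},\qquad \Sigma_Y=\operatorname{cov}(Y)=\Sigma+\sum_{j\in S}C(f_j).$$

Since $\sum_{j\in S}\|f_j\|_{W_*}^2+\operatorname{tr}(W_*\Sigma)=n$, the number $\|f_j\|^2_{W_*}$ is the share of component $j$ in the $n$ degrees of freedom of the response.

To compare weights we must fix their scale. Call $W$ *calibrated* if, for a constant $K$,

$$W\le K\Sigma_Y^{-1}\quad\text{and}\quad \operatorname{tr}\{WC(\phi)W\Sigma_Y\}\le\|\phi\|_W^2\quad\text{for all }\phi\in V. \tag{3}$$

The second condition bounds the variance of the score $\phi(X_j)'WY$ of an inactive covariate. The weight $W_*$ is always calibrated, with $K=1$. By the Cauchy–Schwarz inequality, every calibrated $W$ satisfies $\|\phi\|_W\le\|\phi\|_{W_*}$ for all $\phi\in V$.

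## 3. Main theoretical results

Limits are taken along a sequence of models. The constants $\kappa$, $\Lambda$, $K$ and $\eta\in(0,1]$ stay fixed.

*Assumption 1.*

(a) $L\to\infty$ and $L=o(q)$.

(b) $X_1,\dots,X_J$ are independent $N(0,R)$, and the eigenvalues of $R$ lie in $[1/\kappa,\kappa]$.

(c) $\epsilon\sim N(0,\Sigma)$ is independent of the covariates, where $\Sigma$ is any non-negative definite matrix.

(d) Each $f_j$, $j\in S$, is non-zero, centred and Lipschitz with constant at most $\Lambda\|f_j\|_2$.

Part (c) permits long memory, non-stationarity and singularity. Part (d) restricts the shape of a component but not its size. The normalized functions that satisfy it form a relatively compact set in $L^2$. Hence one spline space, depending only on $\kappa$, $\Lambda$ and $\eta$, meets the approximation condition in the next theorem.

*Theorem 1.* Suppose that assumption 1 holds and that each $f_j$ is within $L^2$-distance $\eta^{1/2}\|f_j\|_2/(4\kappa^2)$ of $V$. Let $W=W_*$, or any other non-random calibrated weight. If

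$$\min_{j\in S}\|f_j\|_W^2\ge(2+\eta)L\quad\text{and}\quad\lambda^2=(2+\eta/2)L,$$

then the following statements hold.

(a) Any minimizer of criterion (2) succeeds.

(b) This remains true when the criterion uses a data-dependent $\hat W$ in place of $W$, and $\{g_j(X_j)'\hat Wg_j(X_j)\}^{1/2}$ in place of $\|g_j\|_W$, provided that $\|W^{-1/2}\hat WW^{-1/2}-I\|=o_p\{(qL/n)^{1/2}\}$.

To show that the condition cannot be weakened, we use the simplest submodel.

*Assumption 2.* Assumption 1 holds, $f_j(x)=\beta x$ for all $j\in S$, where $\beta>0$ may depend on $n$, and $S$ is uniformly distributed over the subsets of size $q$.

Now $\Sigma_Y=\Sigma+q\beta^2R$. Let $h_1,\dots,h_n\in(0,1]$ be the eigenvalues of $q\beta^2\Sigma_Y^{-1}R$. They are the fractions of variance that are due to the signal in $n$ uncorrelated spatial modes. Define

$$e(W)=\frac{\beta^2\{\operatorname{tr}(WR)\}^2}{\operatorname{tr}(WRW\Sigma_Y)},\qquad e_*=\frac1q\sum_i h_i,\qquad e_\sharp=-\frac1q\sum_i\log(1-h_i).$$

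Then $e(W)\le e(W_*)=e_*\le e_\sharp$, and $e_*=\|f_j\|^2_{W_*}$. The first inequality is strict unless $W$ is proportional to $W_*$.

*Theorem 2.* Suppose that assumption 2 holds and that $V$ consists of the centred linear functions. Let $W$ be any sequence of non-random positive definite weights.

(a) If $e_*\le(2-\eta)L$, then, for every sequence $\delta_n\to0$, the probability that some $\lambda>0$ gives a minimizer of criterion (2) with $|\hat S\triangle S|\le\delta_nq$ tends to 0.

(b) Suppose that $W$ and $\Sigma$ have bounded condition numbers. Then the same failure occurs if $e(W)\le(2-\eta)L$, whereas a non-random $\lambda$ succeeds if $e(W)\ge(2+\eta)L$.

We next allow methods other than the lasso. A statistic has *order* $D$ if it can be written as

$$g=\sum_{|T|\le D}g_T\{Y,(X_j)_{j\in T}\}$$

with square integrable terms. Each term may use the whole response, the sites, $\Sigma$, $R$, $\beta$ and up to $D$ complete covariate fields in any way. It may, for example, estimate a covariance and fit a non-parametric submodel. The class contains all polynomials of degree $D$ in the data. It is a version of the low coordinate degree class of Hopkins (2018) and Kunisky (2024). Let

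$$\mathcal R_D=\inf\ \frac1q\sum_{j=1}^JE\{g_j-1(j\in S)\}^2,$$

where the infimum is over statistics $g_1,\dots,g_J$ of order $D$. The empty model, $g_j=0$, has risk 1.

*Theorem 3.* Suppose that assumption 2 holds.

(a) If $e_*\le(2-\eta)L$ and $D\le q/L-1$, then $\mathcal R_D\to1$.

(b) If $e_*\ge(2+\eta)L$, then $\mathcal R_1\to0$.

Thus the boundary is the same for order 1 as for order nearly $q/L$, and the group lasso with weight $W_*$ attains it. The next result shows that the failure is not always caused by a lack of information. It adapts known arguments for white noise (Scarlett and Cevher, 2017; Reeves *et al.*, 2019).

*Proposition 1.* Under assumption 2, some selector succeeds if $e_\sharp\ge(2+\eta)L$, and none does if $e_\sharp\le(2-\eta)L$.

### 3.1. Choosing the weight and the penalty

With $W_*$, the penalty is just above $\{2\log(J/q)\}^{1/2}$ and contains no eigenvalue of a spatial matrix. The weight is a property of the response alone, so it can be estimated before any regression is fitted. When $n=O(qL)$, part (b) of theorem 1 requires only consistency in relative operator norm. If $R=I$, then

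$$W_*=(\Sigma+sI)^{-1},\qquad s=\sum_{j\in S}\|f_j\|_2^2 .$$

Under assumption 2, the inverse error covariance attains $e_*$ only when $\Sigma$ is proportional to $R$. In general it overweights modes in which the error is small, although the remaining components still interfere in those modes.

## 4. Numerical illustration

Take equally spaced sites on a line, $R=I$, $\Sigma_{ik}=\rho^{|i-k|}$ and a fixed signal variance $s=q\beta^2$. Put $a=(1+\rho^2)/(1-\rho^2)$. The reciprocal of the spectral density is $a-(a^2-1)^{1/2}\cos\omega$. By Szegő's theorem, $q/n$ times $e(I)$, $e(\Sigma^{-1})$, $e_*$ and $e_\sharp$ converge respectively to

$$\frac{s}{1+s},\qquad\frac{sa^2}{a+s(3a^2-1)/2},\qquad1-\frac1d,\qquad\log\frac{1+sa+d}{2},$$

where $d=(1+2sa+s^2)^{1/2}$. Table 1 lists the reciprocals of these limits.

**Table 1.** Critical sample size in units of $2q\log(J/q)$, from the limiting formulae

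| $s$ | $\rho$ | Lasso, $W=I$ | Lasso, $W=\Sigma^{-1}$ | Lasso, $W=W_*$ | Any selector |
|---|---|---|---|---|---|
| 0.25 | 0.9 | 5.00 | 1.91 | 1.71 | 0.94 |
| 1 | 0.5 | 2.00 | 1.92 | 1.76 | 1.10 |
| 1 | 0.9 | 2.00 | 1.60 | 1.28 | 0.49 |
| 4 | 0.5 | 1.25 | 1.47 | 1.22 | 0.53 |
| 4 | 0.9 | 1.25 | 1.52 | 1.12 | 0.31 |

In the last two rows, weighting by the true error covariance is worse than ignoring the dependence. The ratio of the last two columns is unbounded as $\rho\to1$.

The loss from a conventional weight can also be arbitrarily large. Let $R=I$ and $s=1$, and give $\Sigma$ the eigenvalues $\delta^4$, 1 and $\delta^{-2}$ in proportions $\delta^2$, $\delta$ and $1-\delta-\delta^2$. Then $qe_*/n\ge\delta/2$, whereas $qe(I)/n$ and $qe(\Sigma^{-1})/n$ are $O(\delta^2)$.

## 5. Discussion

A spatial mode with signal fraction $h$ contributes $h$ to the boundary for the best weighted lasso and for low order statistics. It contributes $-\log(1-h)$ to the boundary for exhaustive search. Strong dependence creates modes with $h$ near 1, and so it supplies much information that these methods cannot use.

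Theorem 3 is a statement about a specified class of statistics. Such bounds are commonly read as evidence of computational hardness, but they do not cover every fast algorithm. Lattice reduction, for instance, can exploit exactly equal coefficients when there is essentially no noise (Gamarnik and Zadik, 2018).

The results require growing $q$ and mutually independent covariate fields, and they allow $o(q)$ errors. The lower bounds concern equal linear components. They show that theorem 1 is sharp over the additive class for every $\Sigma$ and $R$, but not for every individual regression function. When the components differ greatly in size, removing the large ones first may reveal others. The boundary for that situation remains open.

## Appendix A: Proofs of theorems

The letters $c$ and $C$, when not used as labels, denote positive constants. We use the Gaussian concentration, Poincaré, logarithmic Sobolev and transportation inequalities (Boucheron *et al.*, 2013), and standard net arguments (Vershynin, 2018). Two lemmas are needed. The first uses a covariance identity in the manner of Nourdin and Viens (2009).

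*Lemma 1.* Let $F$ be a centred $C^2$ function of a standard Gaussian vector, with $|\nabla F|\le a$ and $\|\nabla^2F\|\le b$. For $t\ge0$,

$$\log Ee^{tF}\le t^2\operatorname{var}(F)/2+a^2bt^3.$$

*Proof.* Let $T_u$ be the Mehler operator with correlation $u$, and put $\Gamma=\int_0^1\langle\nabla F,T_u\nabla F\rangle\,du$. Gaussian integration by parts gives $E\Gamma=\operatorname{var}(F)$ and $E(Fe^{tF})=tE(\Gamma e^{tF})$. The function $\Gamma$ is $2ab$-Lipschitz. By the logarithmic Sobolev inequality, the law tilted by $e^{tF}$ has relative entropy at most $t^2a^2/2$. The transportation inequality then bounds the tilted mean of $\Gamma$ by $\operatorname{var}(F)+2a^2bt$. Integrate the resulting bound on the derivative of $\log Ee^{tF}$. □

The second lemma concerns random columns $O_j\in\mathbb R^n$ that are divided into classes $c\in\mathcal C$. Class $c$ has $q_c+N_c$ columns. A uniformly random subset of $q_c$ of them is active, independently over classes. Given these subsets, the inactive columns are independent $N(0,I)$ and independent of the active columns. The active columns are jointly Gaussian, with common mean $m$ and

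$$\operatorname{cov}(O_j,O_k)=1(j=k)I-A,\qquad A\ge0. \tag{4}$$

*Lemma 2.* Put $M=\exp(9+2|m|^2)$. Suppose that $L\ge4$, $\|A\|\le2/q$ and $\operatorname{tr}(A)\le4L$. Suppose also that $q_c\le q$ and $N_c\ge qB+1$ for all $c$, where $B\ge16|\mathcal C|LM$. Let $x$ indicate that a given column is active, and put $\pi=Ex$. If $g$ is a sum of square integrable functions of at most $D\le q/L-1$ columns each, then

$$E(g-x)^2\ge\pi(1-4M/B).$$

*Proof.* We construct a random variable $U$ such that $E(Ug)=E(xg)$ for all such $g$ and $EU^2\le4\pi M/B$. This is enough, because then

$$E(g-x)^2=\pi+Eg^2-2E(Ug)\ge\pi-EU^2 .$$

Give the column in question the index 0, let $c_0$ be its class, and assume that $\pi>0$.

*Step 1: generating functions.* Choose orthonormal co-ordinates in which $A$ is diagonal and $m$ has non-negative entries. Expand a polynomial in the monic Hermite basis as $p=\sum_\alpha p_\alpha H_\alpha$, and put

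$$\hat p(z)=Ep\{z+N(0,I)\}=\sum_\alpha p_\alpha z^\alpha .$$

Then $\hat p(z)=\langle p,\psi_z\rangle$ in $L^2\{N(0,I)\}$, where $\psi_z(y)=\exp(z'y-|z|^2/2)$ and $\langle\psi_z,\psi_w\rangle=e^{z'w}$.

Let $\mathbb E$ denote expectation over $\xi=\mathrm i\zeta$, with $\zeta\sim N(0,A)$. For distinct active columns,

$$E\prod_jp_j(O_j)=\mathbb E\prod_j\hat p_j(m+\xi).$$

For exponential functions this follows from equation (4), and differentiation gives it for polynomials. Below, all functions with hats are evaluated at $m+\xi$.

Take a polynomial $p_0$ and centred polynomials $p_c$, $c\in\mathcal C$. Writing $c(j)$ for the class of column $j$, put

$$G=p_0(O_0)\prod_{j\ne0}\{1+p_{c(j)}(O_j)\},\qquad \ell=\sum_cq_c\log(1+\hat p_c),\qquad F=\frac{\hat p_0}{1+\hat p_{c_0}} .$$

We treat these as formal power series in the Hermite coefficients. The factors of $G$ from inactive columns have mean 1, so $E(xG)=\pi\mathbb E(Fe^{\ell})$. Define

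$$\Theta=\frac{\mathbb E(Fe^\ell)}{\mathbb E(e^\ell)}=\sum_{l\ge0}\frac1{l!}\operatorname{cum}(F,\underbrace{\ell,\dots,\ell}_{l}). \tag{5}$$

Each coefficient involves finitely many terms. Write the part of $\Theta$ with degree $k_c$ in $p_c$, for each $c$, as

$$\Big\langle r_{\mathbf k},\ p_0\otimes\bigotimes_cp_c^{\otimes k_c}\Big\rangle .$$

This determines the Hermite coefficients of a kernel $r_{\mathbf k}$ that is symmetric within classes and centred in every argument except the first.

*Step 2: the size of the kernels.* By Wick's formula, a joint cumulant of $l+1$ monomials in $\xi$ is a sum over the pairings that connect all the monomials. Each pair contributes an entry of $-A$, and a connecting pairing has at least $l$ pairs. Hence, for any $\omega\ge1$, the absolute value of the cumulant is at most $\omega^{-l}$ times the mean of the product of the monomials under $\xi\sim N(0,\omega A)$.

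The coefficients of $F$ are bounded in absolute value by those of $\hat p_0\prod_c(1-\hat p_c)^{-1}$. Those of $\ell$ are bounded by those of $-q\sum_c\log(1-\hat p_c)$. By equation (5), the coefficients of $\Theta$ are therefore bounded by those of

$$E_{\xi\sim N(0,\omega A)}\Big\{\hat p_0\prod_c(1-\hat p_c)^{-1-q/\omega}\Big\}.$$

Put $k=\sum_ck_c$ and $t=k+1$. Parseval's identity gives

$$\|r_{\mathbf k}\|_2^2\le\prod_c\binom{q/\omega+k_c}{k_c}^2\ E\exp\{t(m+\xi)'(m+\tilde\xi)\}, \tag{6}$$

where $\xi$ and $\tilde\xi$ are independent $N(0,\omega A)$.

For $k\le D$, choose $\omega^2=q/(tL)\ge1$. Then $t\omega\|A\|\le2/L\le1/2$ and $t^2\omega^2\operatorname{tr}(A^2)\le8t$. The expectation in inequality (6) equals

$$\prod_i(1-t^2\omega^2A_{ii}^2)^{-1/2}\exp\Big(\frac{tm_i^2}{1-t\omega A_{ii}}\Big)\le\exp\{t(8+2|m|^2)\}.$$

Also $q/\omega=(qtL)^{1/2}\ge k$. Consequently

$$\|r_{\mathbf k}\|_2^2\le(4qtL)^k\,(M/e)^t\Big/\prod_c(k_c!)^2. \tag{7}$$

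*Step 3: the certificate.* When $x=0$, class $c$ has $N_c'=N_c-1(c=c_0)$ inactive columns other than column 0. Define

$$U=\frac{\pi(1-x)}{1-\pi}\sum_{k\le D}\ \prod_c\binom{N_c'}{k_c}^{-1}\sum_Tr_{\mathbf k}(O_0,O_T).$$

The outer sum is over all $\mathbf k$ with total at most $D$. The inner sum is over sets of these inactive columns with $k_c$ members in class $c$.

On the event $x=0$, the active columns contribute the factor $\mathbb E(e^\ell)$ to $E(UG)$. The inactive columns contribute $\Theta$ truncated at degree $D$. Thus $E(UG)$ and $E(xG)=\pi\mathbb E(e^\ell)\Theta$ agree up to degree $D$ in the $p_c$.

Both expectations are invariant under permutations within classes that fix column 0. By polarization, $E(Ug)=E(xg)$ for every polynomial $g$ in column 0 and any $D$ other columns. Polynomials are dense in $L^2$ of a finite Gaussian mixture, so the identity extends to every $g$ in the lemma.

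The terms of $U$ are orthogonal, and $\binom{N_c'}{k_c}\ge(qB/2)^{k_c}/k_c!$. Use inequality (7), the multinomial theorem and $t^k/k!\le e^t$ to obtain

$$EU^2=\frac{\pi^2}{1-\pi}\sum_{k\le D}\frac{\|r_{\mathbf k}\|_2^2}{\prod_c\binom{N'_c}{k_c}}\le\frac{\pi^2M}{1-\pi}\sum_{k\ge0}\Big(\frac{8|\mathcal C|LM}{B}\Big)^k\le\frac{4\pi M}{B},$$

since $\pi\le1/B\le1/2$. □

### A.1. Proof of theorem 1

We prove both parts together. Lipschitz constants of random vectors refer to the standard Gaussian variables that generate the covariates and errors.

#### A.1.1. The design

If $f$ has normalized Hermite coefficients $a_k$, then $C(f)=\sum_{k\ge1}a_k^2R^{\circ k}$, where the powers are entrywise. By Schur's product theorem, the eigenvalues of $R^{\circ k}$ lie in $[1/\kappa,\kappa]$. Hence

$$\kappa^{-1}\|f\|_2^2I\le C(f)\le\kappa\|f\|_2^2I. \tag{8}$$

Put $s=\sum_{j\in S}\|f_j\|_2^2$. Conditions (3) and (8) give $\|W\|\le K\kappa/s$. The signal condition gives $2qL\le\kappa s\operatorname{tr}(W)$ and $2qL\le\operatorname{tr}(W\Sigma_Y)\le Kn$. In particular,

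$$\|W\|/\operatorname{tr}(W)\le C/(qL). \tag{9}$$

Choose a basis of $V$ that is orthonormal for $\|\cdot\|_W$. Let $\Phi_j$ be $W^{1/2}$ times the matrix of its values at $X_j$, and put $\Phi=(\Phi_1,\dots,\Phi_J)$. Then $E\Phi_j=0$ and $E(\Phi_j'\Phi_j)=I$.

As $V$ is fixed, any $\phi\in V$ with $\|\phi\|_W=1$ has first and second derivatives bounded by $C\operatorname{tr}(W)^{-1/2}$. For a unit vector $\theta$, the vector $\Phi\theta$ is therefore $C(qL)^{-1/2}$-Lipschitz, and $E|\Phi\theta|^2=1$. Concentration, a net and a union bound give the following property. For each $t>0$ there is $c_0>0$ such that, with probability tending to 1,

$$\text{all singular values of }\Phi_{S\cup T}\text{ lie in }[1-t,1+t]\text{ whenever }|T|\le c_0q. \tag{10}$$

Indeed, the exponent in the union bound is $c_0qL+O(q)$, whereas that in the tail bound is $-ct^2qL$. It follows that $\max_j\|\Phi_j'\Phi_j-I\|=o_p(1)$. From now on, take $t=1/2$ in statement (10).

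#### A.1.2. An approximate solution

Let $g_j$ be the $\|\cdot\|_W$-projection of $f_j$ on $V$, and put $d_j=f_j-g_j$. The approximation condition and inequality (8) give

$$C(d_j)\le C(f_j),\qquad\|g_j\|_2\le2\|f_j\|_2,\qquad\|g_j\|_W^2\ge(1-\eta/16)\|f_j\|_W^2\ge(2+3\eta/4)L .$$

Put $t_j=\lambda/\|g_j\|_W<1$. Let $\theta^\circ_j$ be the coefficient vector of $(1-t_j)g_j$, with direction $u_j=\theta_j^\circ/|\theta^\circ_j|$, and set $\theta_j^\circ=0$ for $j\notin S$. Note that $|\theta_j^\circ|\ge cL^{1/2}$ for $j\in S$.

The weighted residual at $\theta^\circ$ is

$$r=W^{1/2}\Big\{\epsilon+\sum_{j\in S}r_j(X_j)\Big\},\qquad r_j=t_jf_j+(1-t_j)d_j.$$

By convexity, $C(r_j)\le C(f_j)$, so $\operatorname{cov}(r)\le W^{1/2}\Sigma_YW^{1/2}\le KI$. Each $r_j$ is $C\|f_j\|_2$-Lipschitz and $s\|W\|\le C$, so $r$ is $C$-Lipschitz.

For $j\in S$ we have $E(\Phi_j'r)=\lambda u_j$. In each co-ordinate of $\Phi_j'r$, the part of $r$ that is independent of $X_j$ contributes variance at most $K$. The remaining part has variance at most $C\|W\|\|f_j\|_2^2\le C$, by the Poincaré inequality. Thus

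$$\sum_{j\in S}|\Phi_j'r-\lambda u_j|^2=O_p(q). \tag{11}$$

For $j\notin S$, condition on $v=W^{1/2}r$ and consider $F=v'\phi(X_j)$, where $\|\phi\|_W=1$. Its conditional variance $v'C(\phi)v$ has mean at most 1, by condition (3). The square root of this variance is $C(qL)^{-1/2}$-Lipschitz, so the variance is at most $1+o_p(1)$.

Lemma 1 applies with

$$a=C|v|\operatorname{tr}(W)^{-1/2}=O_p(1),\qquad b=C\max_i|v_i|\operatorname{tr}(W)^{-1/2}.$$

Each $v_i$ is centred and $CW_{ii}^{1/2}$-Lipschitz, so $E\sum_iv_i^4\le C\|W\|\operatorname{tr}(W)$. By inequality (9), $bL^{1/2}=O_p\{(L/q)^{1/4}\}=o_p(1)$. With $\lambda_0^2=(2+\eta/4)L$, we obtain

$$\log E(e^{\lambda_0F}\mid v)\le\{1+o_p(1)\}\lambda_0^2/2 .$$

Apply this bound on a fixed, sufficiently fine net of unit coefficient vectors. On an event of probability tending to 1,

$$P(|\Phi_j'r|>\lambda_0+y\mid v)\le Ce^{-(1+c)L-y}\qquad\text{for all }y\ge0.$$

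Since $J=qe^L$,

$$\#\{j\notin S:|\Phi_j'r|>\lambda_0\}+\sum_{j\notin S}(|\Phi_j'r|-\lambda_0)_+^2=o_p(q). \tag{12}$$

#### A.1.3. Stability

Put $\mathcal E=W^{-1/2}\hat WW^{-1/2}-I$, with $\mathcal E=0$ in part (a). Then $\|\mathcal E\|=o_p(1)$ and $|\mathcal Er|=o_p\{(qL)^{1/2}\}$. In both parts the penalty is $\lambda\sum_j|N_j\theta_j|$, for symmetric matrices with $\max_j\|N_j-I\|=o_p(1)$.

Write a minimizer as $\theta^\circ+\Delta$, and put $\Delta_1=\sum_{j\notin S}|\Delta_j|$. For $j\in S$, the gradient of $|N_j\theta_j|$ at $\theta_j^\circ$ is $u_j+o_p(1)$, uniformly in $j$. Compare the values of the criterion at $\theta^\circ+\Delta$ and $\theta^\circ$. Convexity of the penalty, results (11) and (12), and $\lambda-\lambda_0\ge cL^{1/2}$ give

$$|\Phi\Delta|^2+L^{1/2}\Delta_1\le o_p\{(qL)^{1/2}\}(|\Delta|+|\Phi\Delta|).$$

Divide the inactive groups into batches of size $\lfloor c_0q\rfloor$, in decreasing order of $|\Delta_j|$, as in Candès *et al.* (2006). The norms of the batches after the first sum to at most $\lfloor c_0q\rfloor^{-1/2}\Delta_1$. Statement (10) then yields $|\Delta|\le C(|\Phi\Delta|+q^{-1/2}\Delta_1)$. Combining the two inequalities gives

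$$|\Delta|^2+|\Phi\Delta|^2=o_p(qL).$$

A missed component has $|\Delta_j|\ge cL^{1/2}$, so $o_p(q)$ components are missed.

For a false selection $j$, the optimality conditions give $|\Phi_j'(r+z)|\ge\{1-o_p(1)\}\lambda$, where $z=\mathcal Er-(I+\mathcal E)\Phi\Delta$ and $|z|^2=o_p(qL)$. Either $j$ is counted in result (12), or $|\Phi_j'z|^2\ge cL$. By statement (10), any set $T$ of at most $c_0q$ indices of the second kind satisfies $cL|T|\le4|z|^2$. There are therefore $o_p(q)$ false selections. □

### A.2. Proof of theorem 2

In this and the remaining proofs, we multiply all vectors by $R^{-1/2}$ and transform $W$ and $\Sigma$ accordingly. Thus $R=I$, and $e(W)$, $e_*$ and $e_\sharp$ are unchanged.

#### A.2.1. Part (a)

Fix $S$, and rescale $\lambda$ so that the penalty is $\lambda\sum_j|\theta_j|$. Let $\mathcal T$ contain the sets $T\supseteq S$ with $|T|\le(1+\delta_n)q$. Then $y=q+\log|\mathcal T|=o(qL)$. Choose an integer $k$ with $y\ll k\ll qL$. All bounds below hold on an event of probability tending to 1, simultaneously for all $T\in\mathcal T$ and all $\lambda$.

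Suppose that a minimizer $\hat\theta$ has $|\hat S\triangle S|\le\delta_nq$. Put $T=S\cup\hat S$, $b_j=\beta1(j\in S)-\hat\theta_j$ and $v=W(\epsilon+X_Tb)$. The optimality conditions are

$$|X_j'v|\le\lambda\ \text{ for all }j,\qquad X_j'v=\lambda\operatorname{sgn}(\hat\theta_j)\ \text{ for }j\in\hat S. \tag{13}$$

We use Gordon's (1985) inequality. For a standard Gaussian matrix $G$ with $d$ columns, a standard Gaussian vector $\gamma$ and a set $\mathcal Z$ of unit vectors,

$$E\min_{|w|=1}\max_{z\in\mathcal Z}z'Gw\ge E\max_{z\in\mathcal Z}z'\gamma-d^{1/2}.$$

The vector $v$ lies in $W\operatorname{span}(\epsilon,X_T)$. For fixed $T$, this space has dimension at most $2q+1$ and is independent of the columns outside $T$. Let $\mathcal Z$ consist of the normalized indicators of the $q$-subsets of those columns. The first term on the right is then $\{1+o(1)\}(2qL)^{1/2}$. The minimax is 1-Lipschitz in $G$, so a union bound over $\mathcal T$ and conditions (13) give

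$$\lambda^2\ge\{2-o(1)\}L|v|^2. \tag{14}$$

Let $w$ be the $k$th largest eigenvalue of $W$, with $w=0$ if $k>n$. Let $\bar W$ be $W$ with its eigenvalues capped at $w$, and put $\bar v=\bar W(\epsilon+X_Tb)$. Both $|\bar v|$ and $|v-\bar v|$ are at most $|v|$. The difference $v-\bar v$ lies in a fixed space of dimension at most $k$, so

$$|X_T'(v-\bar v)|\le Ck^{1/2}|v|=o(\lambda q^{1/2}).$$

If $w=0$, this contradicts conditions (13). Otherwise $\|\bar W\|_F^2\ge kw^2$ and $\operatorname{tr}(\bar W)\ge kw$.

For a fixed symmetric matrix $N$ and a vector $z$ that is independent of the covariates, Gaussian quadratic form bounds and a net give

$$\|X_T'NX_T-\operatorname{tr}(N)I\|\le C(y^{1/2}\|N\|_F+y\|N\|),\qquad|X_T'z|\le Cy^{1/2}|z|.$$

Apply these bounds with $N=\bar W,\bar W^2$ and $z=\bar W\epsilon,\bar W^2\epsilon$. Since $yw^2=o(\|\bar W\|_F^2)$,

$$|\bar v|^2=\{1+o(1)\}(|\bar W\epsilon|^2+|b|^2\|\bar W\|_F^2),\qquad|X_T'\bar v-\operatorname{tr}(\bar W)b|\le Cy^{1/2}|\bar v| .$$

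Hence $|X_T'v-\operatorname{tr}(\bar W)b|=o(\lambda q^{1/2})$.

Put $b_0=\lambda/\operatorname{tr}(\bar W)$. By conditions (13), all but $o(q)$ indices in $S\cap\hat S$ satisfy $\beta-\hat\theta_j=b_0\{\operatorname{sgn}(\hat\theta_j)+o(1)\}$. This is impossible if $\hat\theta_j<0$. It follows that $b_0\le\{1+o(1)\}\beta$ and $|b|^2\ge\{1-o(1)\}qb_0^2$. Inequality (14) now gives

$$\{2-o(1)\}L\le\frac{\beta^2\operatorname{tr}(\bar W)^2}{|\bar W\epsilon|^2+q\beta^2\|\bar W\|_F^2}. \tag{15}$$

Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $\bar W\Sigma\bar W$, and let $P$ project onto the complement of the first $q$ eigenvectors. The variable $|\bar W\epsilon|^2$ is at least $\sum_i\min(\mu_i,\mu_q)\chi_i^2$, for independent $\chi^2_1$-variables $\chi_i^2$. The variance of this sum is at most $2/q$ times its squared mean. The denominator in inequality (15) is thus at least $\{1-o_p(1)\}\operatorname{tr}(P\bar W\Sigma_Y\bar WP)$.

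Finally, $\operatorname{tr}(P\bar W)\ge\operatorname{tr}(\bar W)-qw=\{1-o(1)\}\operatorname{tr}(\bar W)$, and

$$\operatorname{tr}(P\bar W)^2\le\operatorname{tr}(P\bar W\Sigma_Y\bar WP)\operatorname{tr}(\Sigma_Y^{-1}).$$

Thus $\{2-o(1)\}L\le\beta^2\operatorname{tr}(\Sigma_Y^{-1})=e_*$, which is a contradiction.

#### A.2.2. Part (b)

If $n\le qL$, then $e_*\le L$ and part (a) applies. Otherwise $\|W\|_F^2\ge cn\|W\|^2\gg y\|W\|^2$, so the preceding argument works with $\bar W=W$. Also $|W\epsilon|^2=\{1+o_p(1)\}\operatorname{tr}(W^2\Sigma)$. Inequality (15) becomes $\{2-o(1)\}L\le e(W)$, which proves the failure statement.

For success, scale $W$ so that $\operatorname{tr}(W^2\Sigma_Y)=\operatorname{tr}(W)$. The product of the smallest eigenvalues of $W$ and $\Sigma_Y$ is then at most 1. As the condition numbers are bounded, $W$ is calibrated. Moreover $\|f_j\|_W^2=e(W)$, so theorem 1 applies. □

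### A.3. Proof of theorem 3

Put $H=q\beta^2\Sigma_Y^{-1}\le I$ and $m_0=\beta\Sigma_Y^{-1}Y$. Given $(Y,S)$, the inactive columns are independent $N(0,I)$. The active columns have mean $m_0$ and covariances $1(j=k)I-H/q$. Since $m_0\sim N(0,H/q)$, the variable $|m_0|^2$ has mean $e_*$ and variance at most $2e_*/q$.

Define $u=m_0/|m_0|$ and the marginal scores $t_j=u'X_j$. Given $(Y,S)$, an inactive score is standard normal. An active score has mean $|m_0|$ and variance at most 1.

Part (b) follows by taking $g_j=1[t_j>\{(2+\eta/2)L\}^{1/2}]$. For part (a), we disclose extra information until lemma 2 applies. With probability tending to 1, $|m_0|^2\le(2-\eta)L+1$.

#### A.3.1. Grouping by score

Fix $b>0$ and $\delta>0$ such that $2/(1+b)$ and $\delta^{1/2}$ are less than $\eta/40$. A Riemann approximation of the Gaussian integral gives a finite set $\mathcal C\subset\mathbb R$ and a number $\vartheta>0$ such that the functions

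$$w_c(t)=\vartheta\exp\{-b(t-c)^2/2\},\qquad c\in\mathcal C,$$

have sum at most 1 everywhere, and at least $1-\delta$ when $t^2\le1/\delta$.

Independently for each $j$, place column $j$ in class $c$ with probability $w_c(t_j-|m_0|)$. With the remaining probability, call the column *exposed*. Let $\mathcal U$ be generated by $Y$, the class memberships, the exposed columns with their activity indicators, and the number $q_c$ of active columns in each class.

Let $k$ be the number of exposed active columns. Chebyshev's inequality gives $Ek\le2\delta q$, so $k\le\delta^{1/2}q$ with probability at least $1-2\delta^{1/2}$.

Given $Y$, an inactive column joins class $c$ with probability at least $\vartheta(1+b)^{-1/2}\exp\{-(|m_0|+c)^2/2\}$. The expected number that join is thus at least $q\exp\{\eta L/2-O(L^{1/2})\}$. With probability tending to 1, every class has $N_c\ge qB+1$ inactive members, where $B=e^{\eta L/4}$.

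#### A.3.2. The conditional law

Given $\mathcal U$, the active subsets are uniform within classes and independent, by exchangeability. Multiplying the $N(0,I)$ density by $w_c(u'x-|m_0|)$ gives the law $N(\mu_cu,Q)$, where

$$\mu_c=\frac{b(|m_0|+c)}{1+b},\qquad Q=I-\frac b{1+b}uu'.$$

The inactive members of class $c$ are independent draws from this law. By Bayes's rule, the $q'=q-k$ unexposed active columns are distributed as independent draws from the laws of their classes, conditioned on the value of $\beta\sum X_j+\epsilon$, where the sum is over those columns.

The standardized columns $O_j=Q^{-1/2}(X_j-\mu_{c(j)}u)$ therefore have the form required in lemma 2. The active columns have a common $\mathcal U$-measurable mean $m$, and

$$A=\beta^2Q^{1/2}(\Sigma+q'\beta^2Q)^{-1}Q^{1/2}\le I/q'.$$

Since $q'Q\le qI$,

$$q'\operatorname{tr}(A)=n-\operatorname{tr}\{\Sigma(\Sigma+q'\beta^2Q)^{-1}\}\le\operatorname{tr}(H)\le2qL.$$

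Thus $\|A\|\le2/q$ and $\operatorname{tr}(A)\le4L$ when $k\le q/2$.

#### A.3.3. The remaining mean

Averaging over the unexposed active columns gives

$$u'm=(1+b)^{1/2}E\Big\{\frac1{q'}\sum_j(t_j-\mu_{c(j)})\ \Big|\ \mathcal U,S\Big\}.$$

Here $t_j-\mu_c=(t_j-|m_0|)+|m_0|/(1+b)+O(1)$, and $E\sum_{j\in S}\big|t_j-|m_0|\big|\le q$. On the event $k\le q/2$, it follows that

$$u'm=|m_0|(1+b)^{-1/2}+O_p(1). \tag{16}$$

For the other directions, let $P=I-uu'$ and let $\bar X$ be the average of all $q$ active columns. The deviations $X_j-\bar X$ are those of a standard normal sample, independent of $(\bar X,Y)$, and $\operatorname{cov}(\bar X\mid Y,S)=(I-H)/q$.

Condition further on all scores and class memberships. The only information that this adds about $\bar X$ is $u'\bar X$. Its covariance therefore falls by a rank 1 matrix $zz'$ with $|z|^2\le1/q$. The vectors $PX_j$, $j\in S$, are now Gaussian, with a common mean whose expected squared norm is at most $1/q$. Their covariances are $1(j=l)P-A_1$, where

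$$A_1=P(H/q+zz')P\le I/q,\qquad\operatorname{tr}(A_1)\le2L$$

for large $n$.

Now condition on the exposed columns. If $k\le q/2$, Gaussian regression changes the mean of the remaining $PX_j$ by a centred vector with second moment

$$k\operatorname{tr}\{A_1^2(I-kA_1)^{-1}\}\le4kL/q .$$

We have conditioned on more than $(\mathcal U,S)$, so Jensen's inequality gives

$$E\{|Pm|^21(k\le q/2)\}\le1/q+8\delta L. \tag{17}$$

#### A.3.4. Conclusion

Combine the bounds on $k$ and $N_c$ with results (16) and (17), and use Markov's inequality. On a $\mathcal U$-measurable event of probability at least $1-10\delta^{1/2}-o(1)$,

$$k\le\delta^{1/2}q,\qquad\min_cN_c\ge qB+1,\qquad|m|^2\le\eta L/20 .$$

On this event $M\le e^{9+\eta L/10}$, so $LM/B\to0$ and lemma 2 applies.

Given $\mathcal U$, a statistic of order $D$ is almost surely a sum of square integrable functions of at most $D$ of the $O_j$. The conditional activity probabilities of the unexposed columns sum to $q-k$. Summing the bound of lemma 2 over these columns gives

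$$\liminf\mathcal R_D\ge(1-10\delta^{1/2})(1-\delta^{1/2}).$$

Let $\delta\to0$, and recall that $\mathcal R_D\le1$. □

### A.4. Proof of proposition 1

The mutual information between $S$ and the data is at most $qe_\sharp/2$, by the Gaussian entropy bound. A successful selector confines $S$, with probability tending to 1, to a list of $e^{o(qL)}$ sets. Fano's inequality then requires information $\{1-o(1)\}qL$. This proves the negative statement.

For the positive statement we may assume that $\Sigma$ is invertible, after adding sufficiently little independent noise. Fix $\delta>0$. For a candidate $S'$ of size $q$ and $T\subseteq S'$ of size $l$, let $i(T,S')$ be the log-likelihood ratio at $Y$ of

$$N\Big(\beta\sum_{j\in S'}X_j,\ \Sigma\Big)\quad\text{against}\quad N\Big(\beta\sum_{j\in S'\setminus T}X_j,\ \Sigma+l\beta^2I\Big).$$

Accept $S'$ if $i(T,S')\ge(1+\eta/4)|T|L$ for every $T\subseteq S'$ with $|T|\ge\delta q$.

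If $T=S'\setminus S$, then $X_T$ is independent of $Y$ and the other columns, so $Ee^{i(T,S')}=1$. There are at most $e^{lL+O(q)}$ candidates with $|S'\setminus S|=l\ge\delta q$. By Markov's inequality, with probability tending to 1 none of them is accepted, for any such $l$.

For $S'=S$, let $a_i$ be the eigenvalues of $l\beta^2(\Sigma+l\beta^2I)^{-1}$. Then $i(T,S)$ is distributed as $I_l+\sum_ia_i^{1/2}\xi_i\tilde\xi_i$, with independent standard normal variables $\xi_i$ and $\tilde\xi_i$. By concavity in $l$,

$$I_l=-\tfrac12\sum_i\log(1-a_i)\ge le_\sharp/2\ge(1+\eta/2)lL .$$

For $0<t<1$,

$$Ee^{-t\{i(T,S)-I_l\}}=\prod_i(1-t^2a_i)^{-1/2}\le e^{t^2I_l}.$$

Each test on $S$ thus fails with probability at most $e^{-c\delta qL}$, and there are at most $2^q$ tests. Hence $S$ is accepted with probability tending to 1. Select any accepted set, and let $\delta\to0$ sufficiently slowly. □
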